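# Tensor randomized extended Kaczmarz methods with probe slices: a convergence factor governed by the mean of the smallest eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**
The convergence factor of the tensor randomized extended Kaczmarz method, and of its block version, is tied to the smallest nonzero eigenvalue of the expected row and column projectors. We append $s$ random lateral slices with known solution to the right-hand side, run the iteration unchanged, and finish with a small least-squares correction. We assume exact arithmetic and independent, identically distributed sampling that can select every nonzero slice. For every coefficient tensor, the output converges in mean square to the minimum-norm least-squares solution with factor $1-\beta(s)$, where $\beta(s)$ is the *mean* of the $s$ smallest nonzero eigenvalues at the worst Fourier frequency. The prefactor is polynomial in $s$, the iteration count and the condition number. A momentum variant, which needs spectral parameters, removes small eigenvalues from the accelerated rate as well. For separable tensors and norm-proportional sampling of single slices, the iteration count without momentum is sharp up to a logarithmic factor and the replacement of $s$ by $4s$.

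**Keywords** Tensor equations · T-product · Extended Kaczmarz method · Deflation · Convergence

**Mathematics Subject Classification (2010)** 65F10 · 65F20

## 1 Introduction

Consider a large, possibly inconsistent, tensor system

$$\mathscr A*\mathscr X=\mathscr B,\tag{1}$$

where $0\ne\mathscr A\in\mathbb C^{m\times l\times n}$, $\mathscr B\in\mathbb C^{m\times p\times n}$, and $*$ is the t-product [2], whose symbol is dropped from now on. The target is the minimum-norm least-squares solution $\mathscr X_*=\mathscr A^\dagger\mathscr B$.

For matrices, the randomized Kaczmarz method [3] solves consistent systems, and its extended version [4, 5] solves least-squares problems. Ma and Molitor [6] carried the first method over to the t-product, and Huang and Zhong [1] the second. The iteration in [1] starts from $\mathscr X^0=0$, $\mathscr Z^0=\mathscr B$ and reads

$$\begin{aligned}\mathscr Z^k&=\mathscr Z^{k-1}-\mathscr A_{:J_k:}\mathscr A_{:J_k:}^\dagger\mathscr Z^{k-1},\\ \mathscr X^k&=\mathscr X^{k-1}-\mathscr A_{I_k::}^\dagger\big(\mathscr A_{I_k::}\mathscr X^{k-1}-\mathscr B_{I_k::}+\mathscr Z^k_{I_k::}\big).\end{aligned}\tag{2}$$

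In the tensor randomized extended Kaczmarz (TREK) method, $I_k$ and $J_k$ are single indices, drawn with probabilities proportional to the squared slice norms. In the block version (TREBK) they are blocks of fixed partitions. Theorem 1 of [1] states convergence factors $1-\beta_1$ and $1-\beta_2$, where $\beta_1,\beta_2$ are the squares of the smallest nonzero eigenvalues of the expected row and column projectors.

Other work keeps this dependence on the bottom of the spectrum. The bounds of Castillo et al. [7] use the smallest eigenvalues without the square. The regularized method of Du and Sun [8] and the greedy method of Mabiala and Tondji [9] are analyzed through the smallest nonzero singular value of $\mathscr A$. Nesterov acceleration [10, 11] improves the dependence on the smallest eigenvalue to a square root. The block methods of [12] remove outlying *large* singular values, and the method of [13] exploits a subspace supplied by the user. Gearhart–Koshy acceleration [14], for consistent tensor systems, gives an improvement expressed through the computed iterates. With the a priori bounds just listed, one tiny singular value at one Fourier frequency can make the iteration count grow like a power of its reciprocal.

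We reduce this dependence to a logarithm. Let $\beta(s)$ be the mean of the $s$ smallest nonzero eigenvalues of the two expected projectors, at the worst frequency (Definition 2). Our results are as follows.

- With $s$ extra lateral slices and one final correction, iteration (2) has the factor $1-\beta(s)$ (Theorem 1). Without the correction, no bound valid for all $\mathscr B$ can have a factor below $(1-\beta(1))^2$ (Theorem 3(a)). The ratio $\beta(s)/\beta(1)$ is unbounded already for $s=4$.
- The same device removes a prescribed number of small eigenvalues from the accelerated rate, given suitable parameters (Theorem 2).
- The extra slices need only be processed once, so that further accuracy costs about as much per iteration as TREK (Corollary 1).

We know of no earlier bounds of this kind for randomized Kaczmarz methods, even for matrices.

Several of the ideas have a history. Steinerberger [15] showed that the Kaczmarz error tends to align with small singular vectors. Block and deflated conjugate gradients [16, 17] remove small eigenvalues using full matrix products. Bootstrap multigrid [18] builds coarse spaces from relaxed random test vectors and is the closest algorithmic precedent. A stochastic solver can also be nested in a shift-and-invert eigensolver [19], which requires a shift and a sequence of inner solves. Our proof uses the range finder estimate of Halko, Martinsson and Tropp [20], exterior powers as in the theory of Lyapunov exponents [21], and an inequality of Marcus and Lopes [22]. Together they control the trailing singular values of the random error operator without any spectral gap.

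Section 2 fixes the notation. Section 3 gives the algorithms and theorems, Section 4 works out two examples, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Preliminary

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $\mathscr A_{I::}$, $\mathscr A_{:J:}$ | horizontal slices indexed by $I$, lateral slices indexed by $J$ |
| $[\mathscr B,\mathscr C]$ | concatenation of lateral slices |
| $A^*$, $A^\dagger$, $\operatorname{ran}A$ | adjoint, Moore–Penrose inverse, range |
| $\mathrm{Id}$, $\preceq$ | identity, positive semidefinite order |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | vector or operator norm, Frobenius norm |

**Definition 1** The Fourier slices $\widehat A_1,\dots,\widehat A_n$ of $\mathscr A$ are the frontal slices of its discrete Fourier transform along the tubes. The t-product, adjoint and pseudoinverse of tensors are obtained by applying the matrix operations to each Fourier slice.

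Parseval's identity reads $\|\mathscr X\|_F^2=\frac1n\sum_f\|\widehat X_f\|_F^2$. We use the scaled condition number

$$\kappa=\max_f\|\widehat A_f\|_F\|\widehat A_f^\dagger\|\ge1.$$

**Sampling assumption.** The nonempty index sets $I_1,J_1,I_2,J_2,\dots$ are independent. Each $I_k$ is distributed as a random set $I$, and each $J_k$ as a random set $J$. Every nonzero horizontal or lateral slice is selected with positive probability.

This assumption holds throughout and covers TREK and TREBK. At frequency $f$, define the orthogonal projectors

$$P_f=(\widehat A_f)_{I:}^\dagger(\widehat A_f)_{I:},\qquad Q_f=(\widehat A_f)_{:J}(\widehat A_f)_{:J}^\dagger,$$

and put $\bar P_f=\mathbb EP_f$, $\bar Q_f=\mathbb EQ_f$. By the sampling assumption, these expectations have ranges $\operatorname{ran}\widehat A_f^*$ and $\operatorname{ran}\widehat A_f$.

**Definition 2** Let $\lambda_{f,1}\le\lambda_{f,2}\le\cdots$ be the nonzero eigenvalues of $\operatorname{diag}(\bar P_f,\bar Q_f)$, with multiplicity, followed by infinitely many ones. For an integer $s\ge1$, set

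$$\beta(s)=\min_f\frac{\lambda_{f,1}+\dots+\lambda_{f,s}}s.$$

The function $\beta$ is nondecreasing, and the constants of [1] satisfy $\min(\beta_1,\beta_2)=\beta(1)^2$.

## 3 The tensor randomized extended Kaczmarz method with probes

Iteration (2) applies one and the same error operator to every lateral slice. Its slowly decaying directions can therefore be observed on artificial right-hand sides whose solution is known. We call these slices *probes*. Algorithm 1 minimizes the residual over the directions that they reveal.

**Algorithm 1** TREK or TREBK with probes.

**Require:** $\mathscr A$, $\mathscr B$, the number of probes $s\ge1$, the number of iterations $k\ge1$.
**Ensure:** an approximation $\widetilde{\mathscr X}^k$ of $\mathscr X_*$.

1. Draw $\mathscr G\in\mathbb C^{m\times s\times n}$ with independent standard complex Gaussian entries, independently of the index sets. Put $\mathscr Y_*=\mathscr A^*\mathscr G$ and $\mathscr C=[\mathscr B,\mathscr A\mathscr Y_*]$.
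2. Run $k$ steps of (2) with $\mathscr C$ in place of $\mathscr B$. Split the last iterate as $[\mathscr X^k,\mathscr Y^k]$.
3. Put $\mathscr E=\mathscr Y^k-\mathscr Y_*$ and return
$$\widetilde{\mathscr X}^k=\mathscr X^k+\mathscr E(\mathscr A\mathscr E)^\dagger(\mathscr B-\mathscr A\mathscr X^k).$$

Here $\mathscr X^k$ is exactly the iterate of [1]. Step 3 projects its residual orthogonally, so the residual norm never increases.

**Theorem 1** *Under the sampling assumption, for all $\mathscr A\neq0$, $\mathscr B$ and $s,k\ge1$, the output of Algorithm 1 satisfies*

$$\mathbb E\|\widetilde{\mathscr X}^k-\mathscr X_*\|_F^2\le3s(k+1)\kappa^6\,\big(1-\beta(s)\big)^k\,\|\mathscr X_*\|_F^2.\tag{3}$$

Suppose that at each frequency at most $d$ of the $\lambda_{f,j}$ lie below a number $\lambda\le1$. Then $\beta(s)\ge(1-d/s)\lambda$. Thus $2d$ probes give the factor $1-\lambda/2$, however small the exceptional eigenvalues are, and $\lambda$ need not be known. If instead $\beta(s)$ is close to $\beta(1)$, there is little to gain, and the prefactor in (3) may outweigh it.

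We next add momentum, using the scheme of [10, 11] in a symmetric form. Let $\nu_r,\nu_c>0$ satisfy

$$\mathbb E[P_f\bar P_f^\dagger P_f]\preceq\nu_r\bar P_f,\qquad\mathbb E[Q_f\bar Q_f^\dagger Q_f]\preceq\nu_c\bar Q_f\qquad\text{for all }f.\tag{4}$$

If a value $P$ of $P_f$ has probability at least $\pi$, then $\pi P\preceq\bar P_f$, and hence $P\bar P_f^\dagger P\preceq P/\pi$. So the reciprocal of the least positive sampling probability is always admissible. For uniformly sampled single slices this gives $\nu_r=m$ and $\nu_c=l$. For $0<\tau<1$, write

$$\operatorname{mix}(x,v)=\Big(\frac{x+\tau v}{1+\tau},\frac{v+\tau x}{1+\tau}\Big).$$

**Algorithm 2** Accelerated TREK or TREBK with probes.

**Require:** the input of Algorithm 1, together with $\tau,\nu_r,\nu_c$.
**Ensure:** an approximation $\widetilde{\mathscr X}^k$ of $\mathscr X_*$.

1. Perform step 1 of Algorithm 1. Set $\mathscr X=\mathscr V=0$ and $\mathscr Z=\mathscr W=\mathscr C$.
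2. For $t=1,\dots,k$, perform in order:
   - $(\mathscr Z,\mathscr W)\leftarrow\operatorname{mix}(\mathscr Z,\mathscr W)$ and $(\mathscr X,\mathscr V)\leftarrow\operatorname{mix}(\mathscr X,\mathscr V)$;
   - $\mathscr D\leftarrow\mathscr A_{:J_t:}\mathscr A_{:J_t:}^\dagger\mathscr Z$, then $\mathscr Z\leftarrow\mathscr Z-\mathscr D$ and $\mathscr W\leftarrow\mathscr W-\mathscr D/(\tau\nu_c)$;
   - $\mathscr F\leftarrow\mathscr A_{I_t::}^\dagger(\mathscr A_{I_t::}\mathscr X-\mathscr C_{I_t::}+\mathscr Z_{I_t::})$, then $\mathscr X\leftarrow\mathscr X-\mathscr F$ and $\mathscr V\leftarrow\mathscr V-\mathscr F/(\tau\nu_r)$.
3. Split $\mathscr X=[\mathscr X^k,\mathscr Y^k]$ and perform step 3 of Algorithm 1.

**Theorem 2** *Let the sampling assumption and (4) hold, and let $0<\tau<1$. Suppose that, at every frequency, the nonzero eigenvalues of $\bar P_f$ below $\tau^2\nu_r$ and those of $\bar Q_f$ below $\tau^2\nu_c$ number at most $d$ in total. For $s>d$ and $k\ge1$, the output of Algorithm 2 satisfies*

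$$\mathbb E\|\widetilde{\mathscr X}^k-\mathscr X_*\|_F^2\le11s(k+1)^2\kappa^6\,(1-\tau)^{(1-d/s)k}\,\|\mathscr X_*\|_F^2.\tag{5}$$

The case $d=0$ gives the accelerated factor of [11], where $\tau$ is limited by the smallest eigenvalue. Theorem 2 allows $d$ eigenvalues to violate that limit.

For comparison with Krylov methods, let $n=1$ and let $A$ be $m\times m$, with rows of equal norm and columns of equal norm. Let $\sigma'$ be its $(h+1)$st smallest nonzero singular value, $h\ge1$. Sample single slices uniformly, and take $\tau=\sigma'/(\sqrt m\|A\|_F)$ and $s=4h$. Up to a logarithmic factor, (5) then requires $\|A\|_F/(\sqrt m\,\sigma')$ passes over $A$. The root-mean-square singular value thus replaces the largest one in the standard estimate $\|A\|/\sigma'$ for block conjugate gradients [16] on the normal equations.

Once the index sets and $\mathscr G$ are fixed, either algorithm is a linear map $K:\mathscr B\mapsto\widetilde{\mathscr X}^k$. It can be reused without recomputing $\mathscr E$.

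**Corollary 1** *Under the hypotheses of Theorem 1 or 2, let $\eta_k$ be the coefficient of $\|\mathscr X_*\|_F^2$ in (3) or (5), and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $\mathscr B$ and $t\geq1$, the sequence $\mathscr X_{(0)}=0$, $\mathscr X_{(t)}=\mathscr X_{(t-1)}+K(\mathscr B-\mathscr A\mathscr X_{(t-1)})$ satisfies*

$$\|\mathscr X_{(t)}-\mathscr X_*\|_F^2\le(n\eta_k/\delta)^t\|\mathscr X_*\|_F^2.$$

For Algorithm 1 with single slices, write $\beta=\beta(s)$ and choose

$$k=\max\Big\{s+\min(m,l),\ \Big\lceil\frac4\beta\ln\frac{12ns\kappa^6}{\delta\beta}\Big\rceil\Big\}.$$

Since $k+1\le(4/\beta)\mathrm e^{k\beta/4}$, we get $n\eta_k/\delta\le\mathrm e^{-k\beta/2}$. The first term in the maximum ensures that the iterations dominate the cost of the corrections and of the products with $\mathscr A$. Apart from the Fourier transforms, a relative squared error $\varepsilon$ therefore costs

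$$O\Big(n(m+l)\Big[(p+s)k+\frac p{\beta(s)}\ln\frac1\varepsilon\Big]\Big)$$

operations, with probability at least $1-\delta$. Neither $\kappa$ nor the cost of the probes multiplies $\ln(1/\varepsilon)$.

The last theorem shows that the correction is needed, and limits what any correction of the same rank can do.

**Theorem 3**

*(a) Under the sampling assumption, if $\beta(1)<1$, there is a $\mathscr B$ for which the iterates (2) satisfy*

$$\limsup_{k\to\infty}\,(1-\beta(1))^{-2k}\,\mathbb E\|\mathscr X^k-\mathscr X_*\|_F^2>0.$$

*(b) Let $\mathscr A\ne0$ be separable, meaning that its frontal slices are multiples of one matrix, and let that matrix have rank at least $2s$. Use the TREK sampling rule. There is a $\mathscr B$ with $2s$ lateral slices and $\mathscr X_*\ne0$ such that*

$$\mathbb E\|\mathscr X^k+\mathscr U-\mathscr X_*\|_F^2\ge\tfrac18\|\mathscr X_*\|_F^2\qquad\text{whenever }k\le\frac1{16\beta(4s)},$$

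*for every random tensor $\mathscr U$ whose Fourier slices have rank at most $s$.*

The correction in Algorithm 1 is such a tensor $\mathscr U$, and the blur tensors used in [1] are separable.

## 4 Examples

Both examples are analytic and use the TREK sampling rule.

**Example 4.1 (one small singular value)** Let $l\ge2$, $0<\alpha<1$ and $C=\mathrm{Id}-(1-\alpha)\mathbf 1\mathbf 1^T/l$. Let the frontal slices of $\mathscr A$ be multiples of the $2l\times l$ matrix obtained by stacking two copies of $C$. The singular values of $C$ are $\alpha,1,\dots,1$, so

$$\beta(1)\le\frac{\alpha^2}{l-1},\qquad\beta(4)\ge\frac1{2l},\qquad\kappa^2\le\frac l{\alpha^2}.$$

By Theorem 3(a), TREK asymptotically needs at least order $l/\alpha^2$ iterations per digit for some data. The accelerated factor of [11] corresponds to order $l/\alpha$. With four probes, Algorithm 1 reaches expected relative squared error $\varepsilon$ in $O\big(l\ln\frac l{\alpha\varepsilon}\big)$ iterations.

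**Example 4.2 (dense random tensor)** Small eigenvalues also occur in typical tensors, because the worst of $n$ frequencies decides the rate. Let $m=l$ and let $\mathscr A$ have independent standard complex Gaussian entries. Repeating each horizontal slice twice would allow inconsistent data without changing any $\lambda_{f,j}$. Let $j$ be an integer with $\ln(20n)\le j\le l/2$. With probability at least $0.9-4nl\,\mathrm e^{-l/6}$,

$$\beta(1)\le\frac{24}{nl^3},\qquad\beta(8j)\ge\frac{j^2}{120\,l^3}.\tag{6}$$

Thus $s=8j$ probes improve the exponent by at least a constant times $ns^2$.

To prove (6), note that the matrices $G_f=\widehat A_f/\sqrt n$ are independent and standard Gaussian. By the Chernoff bound, all their rows and columns have squared norms in $[l/2,2l]$, except with probability $4nl\,\mathrm e^{-l/6}$. The sampling probabilities then lie in $[1/(4l),4/l]$, and

$$\frac{G_f^*G_f}{8l^2}\preceq\bar P_f\preceq\frac{8G_f^*G_f}{l^2}.$$

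The same holds for $\bar Q_f$ with $G_fG_f^*$. Edelman [23] proved that $l\,\sigma_{\min}^2(G_f)$ is exponential with mean one. Hence $\min_f\sigma^2_{\min}(G_f)\le3/(nl)$ except with probability $\mathrm e^{-3}<0.05$, which gives the first bound.

For the second, let $F$ consist of $l-j$ columns of $G_f$. A principal $j\times j$ minor of $(F^*F)^{-1}$ is the reciprocal Gram determinant of $j$ Gaussian columns projected onto the $2j$-dimensional complement of the others. This determinant is a product of independent Gamma variables with shapes $2j,\dots,j+1$, so the minor has mean at most $j^{-j}$. The sum of all these minors has mean at most $(\mathrm el/j^2)^j$.

By Markov's inequality, the $j$th smallest eigenvalue of $F^*F$ exceeds $a=j^2/(\mathrm e^2l)$ except with probability $\mathrm e^{-j}\le0.05/n$. By interlacing, so does the $2j$th smallest eigenvalue of $G_f^*G_f$. A union bound shows that at every frequency fewer than $4j$ of the $\lambda_{f,i}$ lie below $a/(8l^2)$. Therefore $\beta(8j)\ge a/(16l^2)$, which proves (6).

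## 5 Conclusion

Adding $s$ probe slices and one correction to TREK or TREBK replaces the smallest eigenvalue in the convergence factor by the mean of the $s$ smallest, for every coefficient tensor. The device is compatible with Nesterov acceleration, and its overhead can be confined to an initial phase. The results concern convergence to $\mathscr A^\dagger\mathscr B$ in exact arithmetic. They do not cover rounding errors or the greedy method of [1], whose index sets depend on the data.

## Appendix

### Three lemmas

For a positive semidefinite matrix $S$, let $\chi_s(S)$ be the $s$th elementary symmetric polynomial of its eigenvalues. Lists of eigenvalues and singular values in this subsection are decreasing and padded with zeros. For a linear map $N$ between finite-dimensional Hilbert spaces, put

$$\Phi(N)=\big(s!\,\chi_s(N^*N)\big)^{1/s}.$$

**Lemma 1** *(a) $\sum_{j\ge s}\sigma_j^2(N)\le\Phi(N)\le\|N\|_F^2$.*

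*(b) Let $T$ be a random linear map with finitely many values and $\mathbb ET^*T\preceq H$, where $H$ has eigenvalues $h_1\ge h_2\ge\cdots$. For fixed $N$,*

$$\mathbb E\,\Phi(TN)\le(h_1\cdots h_s)^{1/s}\,\Phi(N).$$

*In particular, $\Phi(TN)\le\|T\|^2\Phi(N)$ for a fixed $T$.*

*Proof* (a) The number $\Phi(N)^s$ is the sum of $\sigma_{i_1}^2\cdots\sigma_{i_s}^2$ over ordered tuples of distinct indices. Sum over $i_s$, then over $i_{s-1}$, and so on. Each sum omits at most $s-1$ terms, so it lies between $\sum_{j\ge s}\sigma_j^2$ and $\|N\|_F^2$.

(b) Marcus and Lopes [22] proved that the $s$th root of the $s$th elementary symmetric polynomial is superadditive on nonnegative vectors. This extends to positive semidefinite matrices $S,S'$ as follows. Work in an eigenbasis of $S+S'$. Hadamard's inequality for principal minors gives $\chi_s(S)\le\chi_s(\operatorname{diag}S)$, and likewise for $S'$. Therefore

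$$\chi_s(S+S')^{1/s}\ge\chi_s(S)^{1/s}+\chi_s(S')^{1/s}.$$

Being also homogeneous, $\chi_s^{1/s}$ is concave and monotone. Jensen's inequality gives

$$\mathbb E\,\chi_s(N^*T^*TN)^{1/s}\le\chi_s(N^*HN)^{1/s}.$$

Finally, in terms of exterior powers,

$$\chi_s(N^*HN)=\|(\wedge^sH^{1/2})(\wedge^sN)\|_F^2\le h_1\cdots h_s\,\chi_s(N^*N).\qquad\square$$

The next lemma is the complex form of [20, Theorem 10.5], with the same proof.

**Lemma 2** *Let $N$ have $m$ columns, let $G$ be an $m\times s$ standard complex Gaussian matrix, and let $\Pi$ be the orthogonal projector onto $\operatorname{ran}NG$. Then*

$$\mathbb E\|(\mathrm{Id}-\Pi)N\|_F^2\le s\sum_{j\ge s}\sigma_j^2(N).$$

*Proof* Let $[V_1,V_2]$ be a unitary matrix of right singular vectors, with $V_1$ containing the first $q=\min(s-1,m)$. The matrices $G_i=V_i^*G$ are independent and Gaussian, and $G_1G_1^\dagger=\mathrm{Id}$ almost surely. Hence

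$$\|(\mathrm{Id}-\Pi)N\|_F^2\le\|N-NGG_1^\dagger V_1^*\|_F^2=\|NV_2\|_F^2+\|NV_2G_2G_1^\dagger\|_F^2.$$

The right side has mean $\|NV_2\|_F^2\,(1+\mathbb E\|G_1^\dagger\|_F^2)$. Now $\|G_1^\dagger\|_F^2$ is the sum of the inverse squared distances of the $q$ rows of $G_1$ from the span of the other rows. Each squared distance is Gamma distributed with shape $s-q+1$, so its inverse has mean $1/(s-q)\le1$. Thus $1+\mathbb E\|G_1^\dagger\|_F^2\le s$. $\square$

Now fix $k$ and a frequency $f$, and drop the index $f$ from the projectors. If $\widehat A_f=0$, the output and the solution both vanish at that frequency, and we set $R_f=0$. Otherwise write $A=\widehat A_f$ and $\sigma=1/\|A^\dagger\|$.

Both algorithms process the columns $b$ of the transformed right-hand side separately, with the same index sets. Put $x_*=A^\dagger b$ and $z_*=b-Ax_*$. For each algorithm we shall show that the uncorrected iterate satisfies, for every $b$,

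$$x^k-x_*=Mx_*,\qquad M=S_{\rm out}T_k\cdots T_1S_{\rm in},\qquad\mathbb ET_t^*T_t\preceq\Big(1+\frac1k\Big)H.\tag{7}$$

Here $T_t$ acts on a finite-dimensional Hilbert space and depends only on $(I_t,J_t)$. The fixed map $S_{\rm in}$ sends $\operatorname{ran}A^*$ into that space. The fixed map $S_{\rm out}$ sends it back to $\operatorname{ran}A^*$, and $\|S_{\rm out}\|\le1$.

**Lemma 3** *If (7) holds, there is a random matrix $R_f$, not depending on $\mathscr B$, such that the Fourier slices of the output and the solution satisfy $\widetilde X-X_*=R_fX_*$, and*

$$\mathbb E\|R_f\|^2\le\mathrm e\,s\,\kappa^4\,\|S_{\rm in}\|^2\,(h_1\cdots h_s)^{k/s}.$$

*Proof* Let $B,G,E,X^k$ denote the Fourier slices of $\mathscr B,\mathscr G,\mathscr E,\mathscr X^k$. The matrix $G$ is a multiple of a standard Gaussian matrix and is independent of $M$. The probes have minimum-norm solution $A^*G$, so $E=MA^*G$.

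Put $N=AMA^*$, and let $\Pi$ project orthogonally onto $\operatorname{ran}AE=\operatorname{ran}NG$. Since $\Pi(B-AX_*)=0$, the correction step gives

$$A(\widetilde X-X_*)=(\mathrm{Id}-\Pi)A(X^k-X_*)=(\mathrm{Id}-\Pi)N(A^\dagger)^*X_*.$$

The columns of $\widetilde X-X_*$ lie in $\operatorname{ran}A^*$, so we may take $R_f=A^\dagger(\mathrm{Id}-\Pi)N(A^\dagger)^*$. Averaging over $G$ and using Lemmas 2 and 1,

$$\mathbb E_G\|R_f\|^2\le s\sigma^{-4}\Phi(N)\le s\sigma^{-4}\|A\|^2\,\Phi(T_k\cdots T_1S_{\rm in}A^*).$$

Apply Lemma 1(b) conditionally to $T_k,\dots,T_1$ in turn. This produces the factor $(1+1/k)^k(h_1\cdots h_s)^{k/s}$. It remains to use $\Phi(S_{\rm in}A^*)\le\|S_{\rm in}\|^2\|A\|_F^2$ and $\sigma^{-4}\|A\|^2\|A\|_F^2\le\kappa^4$. $\square$

By Parseval's identity, a bound $\mathbb E\|R_f\|^2\le\eta$ for all $f$ implies

$$\mathbb E\|\widetilde{\mathscr X}^k-\mathscr X_*\|_F^2\le\eta\|\mathscr X_*\|_F^2.$$

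### The Proof of Theorem 1

The errors $\xi=x-x_*\in\operatorname{ran}A^*$ and $\zeta=z-z_*\in\operatorname{ran}A$ start at $S_{\rm in}x_*=(-x_*,Ax_*)$. We have $Qz_*=0$ and $Ax-b+z=A(\xi+A^\dagger\zeta)$. Hence one step of (2) is the linear map $T(\xi,\zeta)=(\xi^+,\zeta^+)$, where

$$\zeta^+=(\mathrm{Id}-Q)\zeta,\qquad\xi^+=(\mathrm{Id}-P)\xi-PA^\dagger\zeta^+.\tag{8}$$

Give $\operatorname{ran}A^*\times\operatorname{ran}A$ the squared norm $\|\xi\|^2+k\sigma^{-2}\|\zeta\|^2$, and let $S_{\rm out}(\xi,\zeta)=\xi$. Then $\|S_{\rm out}\|\le1$ and $\|S_{\rm in}\|^2\le(k+1)\kappa^2$.

The two terms of $\xi^+$ are orthogonal, so

$$\|T(\xi,\zeta)\|^2\le\xi^*(\mathrm{Id}-P)\xi+(k+1)\sigma^{-2}\zeta^*(\mathrm{Id}-Q)\zeta.$$

Thus (7) holds with $H=\operatorname{diag}(\mathrm{Id}-\bar P,\mathrm{Id}-\bar Q)$. Its padded eigenvalues are $h_j=1-\lambda_{f,j}$. The arithmetic–geometric mean inequality gives $(h_1\cdots h_s)^{1/s}\le1-\beta(s)$, and Lemma 3 yields (3). $\square$

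### The Proof of Theorem 2

**The row step without coupling.** Put $\mu=\tau^2\nu_r$ and $\gamma=1/(\tau\nu_r)$, so that $\gamma\mu=\tau$ and $\gamma^2\mu\nu_r=1$. On $\operatorname{ran}A^*$, define by functional calculus

$$D=\min(1,\mu\bar P^{-1}),\qquad\Theta=\min(1,\bar P/\mu).$$

Then $\gamma D\bar P=\tau\Theta$. Since $D\preceq\mu\bar P^{-1}$, condition (4) gives

$$\gamma^2\,\mathbb E[PDP]\preceq\bar P.\tag{9}$$

On pairs of vectors in $\operatorname{ran}A^*$, use the squared norm $\|(x,v)\|_r^2=\|x\|^2+v^*Dv$. This is the Lyapunov function of [11] with its weight truncated on the small eigenvalues. Let $(y,u)=\operatorname{mix}(x,v)$ and $T^r(x,v)=(y-Py,\ u-\gamma Py)$. Expanding and using (9),

$$\mathbb E\|T^r(x,v)\|_r^2\le\|y\|^2+u^*Du-2\tau\operatorname{Re}(u^*\Theta y).$$

In an eigenbasis of $\bar P$, the right side is a sum of scalar forms

$$q=|y|^2+D|u|^2-2\tau\Theta\operatorname{Re}(\bar uy),$$

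where the letters now denote coordinates and eigenvalues. The definition of mix gives $u=(1-\tau)v+\tau y$ and $\tau u=y-(1-\tau)x$.

For an eigenvalue at least $\mu$, we have $\Theta=1$ and $D\le1$. Convexity gives $D|u|^2\le(1-\tau)D|v|^2+\tau|y|^2$, and so

$$q\le(1-\tau)\big(2\operatorname{Re}(\bar xy)-|y|^2+D|v|^2\big)\le(1-\tau)\big(|x|^2+D|v|^2\big).\tag{10}$$

For an eigenvalue below $\mu$, we have $D=1$ and $0<\Theta<1$. We claim that

$$q\le\tfrac12|x+v|^2+\tfrac{1-\tau}2|x-v|^2.\tag{11}$$

As $q$ is affine in $\Theta$, it suffices to check the two endpoints. At $\Theta=1$, the claim follows from (10). At $\Theta=0$, it follows from $q=|y|^2+|u|^2$, $y+u=x+v$ and $y-u=\frac{1-\tau}{1+\tau}(x-v)$.

By (10) and (11), $\mathbb E(T^r)^*T^r\preceq H_r$ in the inner product of $\|\cdot\|_r$. The operator $H_r$ has one eigenvalue $1$ for each nonzero eigenvalue of $\bar P$ below $\mu$, and all its other eigenvalues equal $1-\tau$. The same construction on $\operatorname{ran}A$, with $Q$ and $\nu_c$, gives $\|\cdot\|_c$, $T^c$ and $H_c$.

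**The coupled step.** For the columns $x,v,z,w$ of the four iterates, put

$$\xi=(x-x_*,v-x_*),\qquad\zeta=(z-z_*,w-z_*).$$

One iteration is the linear map $T$ given by

$$\zeta^+=T^c\zeta,\qquad\xi^+=T^r\xi-(g,\gamma g),\qquad g=PA^\dagger\zeta_1^+,$$

where $\zeta_1^+$ is the first component of $\zeta^+$. The projector $P$ is independent of $\zeta^+$, so (9) gives

$$\mathbb E\|(g,\gamma g)\|_r^2\le2\sigma^{-2}\,\mathbb E\|T^c\zeta\|_c^2.$$

Use the squared norm $\|\xi\|_r^2+\omega\|\zeta\|_c^2$ with $\omega=2k(k+1)\sigma^{-2}$. The inequality $\|a+a'\|^2\le(1+1/k)\|a\|^2+(k+1)\|a'\|^2$ yields

$$\mathbb E\|T(\xi,\zeta)\|^2\le\Big(1+\frac1k\Big)\Big(\mathbb E\|T^r\xi\|_r^2+\omega\,\mathbb E\|T^c\zeta\|_c^2\Big).$$

Hence (7) holds with $H=\operatorname{diag}(H_r,H_c)$, $S_{\rm out}(\xi,\zeta)=\xi_1$ and $S_{\rm in}x_*=(-x_*,-x_*,Ax_*,Ax_*)$. We have

$$\|S_{\rm in}\|^2\le2+2\omega\|A\|^2\le4(k+1)^2\kappa^2,\qquad h_1\cdots h_s\le(1-\tau)^{s-d}.$$

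Lemma 3 and $4\mathrm e<11$ give (5). $\square$

### The Proof of Corollary 1

The preceding proofs show that $\mathbb E\|R_f\|^2\le\eta_k$ for all $f$. By Markov's inequality, $\max_f\|R_f\|^2\le n\eta_k/\delta$ with probability at least $1-\delta$. This event does not depend on $\mathscr B$.

Every $\mathscr X_{(t)}$ lies in the range of $\mathscr A^*$, so

$$\mathscr A^\dagger(\mathscr B-\mathscr A\mathscr X_{(t-1)})=\mathscr X_*-\mathscr X_{(t-1)}.$$

By Lemma 3, each round multiplies the $f$th Fourier slice of the error by $-R_f$. Parseval's identity completes the proof. $\square$

### The Proof of Theorem 3

(a) Write $\beta=\beta(1)$. Take data supported on one lateral slice and on a frequency that attains $\beta$. By (8) and independence, the mean errors satisfy

$$\bar\zeta^k=(\mathrm{Id}-\bar Q)^kAx_*,\qquad\bar\xi^k=(\mathrm{Id}-\bar P)\bar\xi^{k-1}-\bar PA^\dagger\bar\zeta^k.$$

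If $\beta$ is an eigenvalue of $\bar Q$, choose $Ax_*$ to be a corresponding eigenvector. Then

$$\|\bar\xi^k\|+\|\bar\xi^{k-1}\|\ge(1-\beta)^k\|\bar Px_*\|,\qquad\bar Px_*\ne0.$$

Otherwise $\bar Pv=\beta v$ for some unit vector $v$, and $L=(\mathrm{Id}-\bar Q)/(1-\beta)$ is positive semidefinite with norm less than one on $\operatorname{ran}A$. The recursion gives

$$(1-\beta)^{-k}v^*\bar\xi^k=-v^*A^\dagger\Big(\mathrm{Id}+\beta\sum_{t=1}^kL^t\Big)Ax_*.$$

The operator in parentheses converges to a positive definite operator on $\operatorname{ran}A$. So the limit of the right side is nonzero for some $x_*$. In both cases the claim follows from $\mathbb E\|\xi^k\|^2\ge\|\bar\xi^k\|^2$.

(b) Choose a nonzero Fourier slice $A$. Separability and the TREK probabilities give

$$\bar P=A^*A/\|A\|_F^2,\qquad\bar Q=AA^*/\|A\|_F^2.$$

These matrices have the same nonzero eigenvalues $\mu_1\le\mu_2\le\cdots$, which do not depend on the chosen slice. Therefore $\mu_1+\dots+\mu_{2s}=2s\,\beta(4s)$.

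Let $V$ contain orthonormal eigenvectors of $\bar P$ for $\mu_1,\dots,\mu_{2s}$. Take $B=AV$ at this frequency and zero at all others, so that $X_*=V$. We have $\|Z^t\|_F\le\|B\|_F$ and

$$\mathbb E\operatorname{tr}(B^*Z^t)=\operatorname{tr}\big(B^*(\mathrm{Id}-\bar Q)^tB\big)\ge0.$$

Hence $\mathbb E\|B-Z^t\|_F^2\le2\|B\|_F^2$. The orthogonal decomposition $X^t=(\mathrm{Id}-P)X^{t-1}+PA^\dagger(B-Z^t)$ then gives

$$\mathbb E\|X^k\|_F^2\le\sum_{t=1}^k\frac{\mathbb E\|B-Z^t\|_F^2}{\|A\|_F^2}\le4sk\,\beta(4s)\le\frac s4.$$

Every matrix $U$ of rank at most $s$ satisfies $\|V-U\|_F\ge\sqrt s$. By the triangle inequality in mean square,

$$\mathbb E\|X^k+U-V\|_F^2\ge\frac s4=\frac18\|V\|_F^2.$$

The other frequencies can only add to the error. $\square$

## References

1. Huang, G.-X., Zhong, S.-Y.: Tensor randomized extended Kaczmarz methods for large inconsistent tensor linear equations with t-product. Numer. Algorithms **96**, 1755–1778 (2024)
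2. Kilmer, M.E., Martin, C.D.: Factorization strategies for third-order tensors. Linear Algebra Appl. **435**, 641–658 (2011)
3. Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. **15**, 262–278 (2009)
4. Zouzias, A., Freris, N.M.: Randomized extended Kaczmarz for solving least squares. SIAM J. Matrix Anal. Appl. **34**, 773–793 (2013)
5. Du, K.: Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss–Seidel algorithms. Numer. Linear Algebra Appl. **26**, e2233 (2019)
6. Ma, A., Molitor, D.: Randomized Kaczmarz for tensor linear systems. BIT **62**, 171–194 (2022)
7. Castillo, A., Haddock, J., Hartsock, I., et al.: Randomized Kaczmarz methods for t-product tensor linear systems with factorized operators. arXiv:2412.10583 (2024)
8. Du, K., Sun, X.-H.: Randomized regularized extended Kaczmarz algorithms for tensor recovery. arXiv:2112.08566 (2021)
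9. Mabiala, J., Tondji, L.: A tensor greedy double-block extended Kaczmarz method for inconsistent tensor linear systems under the t-product. arXiv:2608.21705 (2026)
10. Liu, J., Wright, S.J.: An accelerated randomized Kaczmarz algorithm. Math. Comp. **85**, 153–178 (2016)
11. Gower, R.M., Hanzely, F., Richtárik, P., Stich, S.U.: Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization. Adv. Neural Inf. Process. Syst. **31** (2018)
12. Dereziński, M., Needell, D., Rebrova, E., Yang, J.: Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673 (2025)
13. Lok, J., Rebrova, E.: A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation. Linear Algebra Appl. **698**, 220–260 (2024)
14. Wang, Y., Sun, Y., Han, D., Xie, J.: Linear convergence of Gearhart–Koshy accelerated Kaczmarz methods for tensor linear systems. arXiv:2604.05816 (2026)
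15. Steinerberger, S.: Randomized Kaczmarz converges along small singular vectors. SIAM J. Matrix Anal. Appl. **42**, 608–615 (2021)
16. O'Leary, D.P.: The block conjugate gradient algorithm and related methods. Linear Algebra Appl. **29**, 293–322 (1980)
17. Nicolaides, R.A.: Deflation of conjugate gradients with applications to boundary value problems. SIAM J. Numer. Anal. **24**, 355–365 (1987)
18. Brandt, A., Brannick, J., Kahl, K., Livshits, I.: Bootstrap AMG. SIAM J. Sci. Comput. **33**, 612–632 (2011)
19. Garber, D., Hazan, E., Jin, C., Kakade, S.M., Musco, C., Netrapalli, P., Sidford, A.: Faster eigenvector computation via shift-and-invert preconditioning. Proc. ICML (2016)
20. Halko, N., Martinsson, P.-G., Tropp, J.A.: Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. **53**, 217–288 (2011)
21. Bougerol, P., Lacroix, J.: Products of Random Matrices with Applications to Schrödinger Operators. Birkhäuser, Boston (1985)
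22. Marcus, M., Lopes, L.: Inequalities for symmetric functions and Hermitian matrices. Canad. J. Math. **9**, 305–312 (1957)
23. Edelman, A.: Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. **9**, 543–560 (1988)
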